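# A Lindeberg–Feller theorem for nonlinear functions of the periodogram under martingale difference innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for weighted sums of nonlinear functions, including the logarithm, of the lowest $m=o(n)$ periodogram ordinates of a linear process with short, long or negative memory. The innovations may be any stationary ergodic martingale differences with a finite fourth moment. No mixing rate, volatility model or density is assumed, and the weights need only be uniformly negligible. The limit is the same as for independent exponential ordinates. Consequently the log-periodogram estimator of the memory parameter keeps its classical limit under conditional heteroskedasticity of unknown form, without tapering, pooling or trimming. The proof replaces Edgeworth expansions by a small ball estimate and a moment bound that is uniform in the weights.

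*Keywords:* Bartlett approximation; conditional heteroskedasticity; log-periodogram regression; martingale differences; Skorokhod embedding.

## 1. Introduction

Let $X_t$, $t\in\mathbb Z$, be stationary with spectral density $f_X$. Put $u_j=2\pi j/n$, $f_{X,j}=f_X(u_j)$ and $I_{X,j}=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{itu_j}|^2$. Our subject is the limit distribution of

$$S_{n,X}(\phi)=\sum_{j=1}^m b_{n,j}\,\phi(I_{X,j}/f_{X,j}),\qquad m=o(n),\tag{1.1}$$

for a triangular array of real weights $b_{n,j}$. Semiparametric inference on memory rests on such sums. The choice $\phi(x)=x$ gives the score of the local Whittle estimator, and $\phi=\log$ gives the regression estimator of Geweke and Porter-Hudak [6]. In practice the ratios $I_{X,j}/f_{X,j}$ are treated as independent exponential variables, although the series under study are often conditionally heteroskedastic.

For $\phi(x)=x$ and i.i.d. innovations, Giraitis and Koul [7] showed that uniform negligibility of the weights is enough for asymptotic normality. In their Remark 3.2 they raised the problem of martingale difference innovations whose conditional moments are not constant. For the local Whittle weights, Robinson [15] had assumed constant conditional moments. Robinson and Henry [16] allowed volatility of ARCH($\infty$) type under regularity conditions, and Shao and Wu [17] allowed weakly dependent functions of an i.i.d. sequence. Giraitis, Taniguchi and Taqqu [8] later gave sufficient conditions for general quadratic forms in martingale differences. The case $\phi(x)=x$ of our theorem is close to their work.

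Much less is known for nonlinear $\phi$. Robinson [14] and Hurvich, Deo and Brodsky [11] treated log-periodogram regression for Gaussian processes. The non-Gaussian theory of Velasco [18], Faÿ and Soulier [4], Faÿ, Moulines and Soulier [3] and Faÿ [2] is built on Edgeworth expansions. It requires i.i.d. innovations. For the logarithm it also requires a smooth innovation law, and under long memory a taper. We know of no limit theorem for the log-periodogram estimator under general conditional heteroskedasticity.

The expansion method cannot reach general martingale differences. It needs precise approximations to the law of each pair of ordinates, whereas the central limit theorem for stationary martingale differences can hold at an arbitrarily slow rate [1]. A martingale can also put far more mass near a point than a Gaussian variable does [9], which matters when $\phi=\log$.

We show that the exponential approximation is nevertheless correct for the sums (1.1), under ergodicity and four moments alone. Neither the fourth moment nor the condition $m=o(n)$ can be dropped; see Remark 3.3.

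**Assumptions.** Throughout,

$$X_t=\sum_{k\ge0}a_k\zeta_{t-k},\qquad \sum_{k\ge0}a_k^2<\infty,\qquad A(u)=\sum_{k\ge0}a_ke^{iku},\qquad f_X=\frac{|A|^2}{2\pi}.$$

**(A1)** The sequence $\{\zeta_t\}$ is strictly stationary and ergodic, with $E[\zeta_t\mid\zeta_s,\,s<t]=0$, $E\zeta_0^2=1$ and $E\zeta_0^4<\infty$.

**(A2)** For some $|d|<1/2$, the function $A$ is continuously differentiable on an interval $(0,\bar u]$, and there

$$C^{-1}u^{-d}\le|A(u)|\le Cu^{-d},\qquad |A'(u)|\le Cu^{-1-d}.$$

**(A3)** $\phi(x)=c_0x+\psi(x)$, where $\psi\in C^2(0,\infty)$ is real and $x\psi'(x)$ and $x^2\psi''(x)$ are bounded.

Condition (A2) is a local form of the conditions of [7]. Condition (A3) admits $x$, $\log x$, $\log(1+x)$ and $x/(1+x)$, for example.

If $\psi$ is bounded near zero, we give $\phi(0)$ any finite value and put $L_n=1$. Otherwise we put $L_n=\log n$. In that case, since the periodogram of a discrete-valued series can vanish, **we read $I_{X,j}$ in (1.1) as $\max(I_{X,j},n^{-4})$**. This floor is unnecessary when the innovations have a bounded conditional density; see Remark 3.1.

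Section 2 contains the main theorem and its proof. The standard tools used are the Skorokhod embedding, a Littlewood–Paley decomposition, a large sieve inequality of Gallagher's type [5] and Lindeberg's replacement method. The new estimates are Propositions 2.1 and 2.2. Section 3 treats estimation of $d$.

We write $x\lesssim y$ for $x\le Cy$, where $C$ does not depend on $n$, the weights, or the scales and frequencies under consideration. All bounds are for large $n$. The $L^p(P)$ norm is $\|\cdot\|_p$ and the Euclidean norm is $\|\cdot\|$. Finally, $Z$ is a standard complex Gaussian variable, so that $|Z|^2$ is standard exponential.

## 2. Asymptotic normality of $S_{n,X}(\phi)$

Let

$$b_n^*=\max_{j\le m}|b_{n,j}|,\qquad B_n^2=\sum_{j=1}^mb_{n,j}^2,\qquad V_n=\frac1n\sum_{t=1}^n\zeta_t^2,$$

$$h(v)=E\phi(v|Z|^2),\qquad \sigma_\phi^2=\operatorname{Var}\phi(|Z|^2).$$

**Theorem 2.1.** *Assume (A1)–(A3), $m=o(n)$ and*

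$$L_n^5\,b_n^*/B_n\to0.\tag{2.1}$$

*Then*

$$B_n^{-1}\Big(S_{n,X}(\phi)-h(V_n)\sum_{j=1}^mb_{n,j}\Big)\to_D N(0,\sigma_\phi^2).\tag{2.2}$$

*In particular, no centring is needed when the weights sum to zero.*

*Proof.* Normalise so that $B_n=1$, and write $b_j=b_{n,j}$. By Lemma 2.1 below, the left side of (2.2) differs by $o_p(1)$ from the sum $S_{n,\zeta}$ defined in (2.7). Lemma 2.2 gives the limit of $S_{n,\zeta}$. ∎

To define $S_{n,\zeta}$ we embed the innovations in Brownian motion and smooth $\phi$.

**The embedding.** By the Skorokhod representation [10, Theorem A.1], we may assume that there are a real Brownian motion $\beta$ in a filtration $(\mathcal F_v)$ and stopping times $0=T_0\le T_1\le\dots$ with

$$\beta(T_t)-\beta(T_{t-1})=\zeta_t/\sqrt n .$$

The variables $\zeta_s$, $s\le0$, are $\mathcal F_0$-measurable. The durations $\tau_t=n(T_t-T_{t-1})$ satisfy $E[\tau_t-\zeta_t^2\mid\mathcal F_{T_{t-1}}]=0$ and $E\tau_t^2\lesssim E\zeta_0^4$. Hence $T_n-V_n=O_p(n^{-1/2})$.

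We embed every conditional law by the same rule. Given $\{\zeta_t\}$, the $\tau_t$ are then independent, and the law of $\tau_t$ is a fixed function of $(\zeta_s)_{s\le t}$. Thus $\{\tau_t\}$ is distributed as a stationary function of $\{\zeta_t\}$ and an independent i.i.d. sequence. It is therefore stationary and ergodic, with mean one.

Put $e_j(t)=e^{itu_j}$, let $N(v)=t$ on $(T_{t-1},T_t]$, and define

$$W_j(v)=\int_0^ve_j(N)\,d\beta,\qquad W_j=W_j(T_n)=n^{-1/2}\sum_{t=1}^n\zeta_te_j(t).$$

For $b\in\mathbb C^m$ let $\hat b(t)=\sum_jb_je_j(t)$. The Burkholder–Davis–Gundy (BDG) and Minkowski inequalities and Parseval's identity give

$$\Big\|\sup_{v\le T_n}\Big|\sum_jb_jW_j(v)\Big|\Big\|_4^2\lesssim\Big\|\frac1n\sum_{t=1}^n\tau_t|\hat b(t)|^2\Big\|_2\lesssim\|b\|^2.\tag{2.3}$$

**The smoothing.** On $\mathbb C$, let $\partial,\bar\partial$ be the Wirtinger derivatives. Let $P_vG(w)=EG(w+\sqrt vZ)$ be the heat semigroup, whose generator is $\partial\bar\partial$. The characters $\chi_\xi(w)=\exp(i\operatorname{Re}\bar\xi w)$ satisfy $P_v\chi_\xi=e^{-v|\xi|^2/4}\chi_\xi$. Put $g_\Delta(w)=\Delta/(\Delta+|w|^2)$, so that

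$$g_\Delta(w+z)\le2(1+|z|^2/\Delta)\,g_\Delta(w).\tag{2.4}$$

Let $\mathcal A_r$ be the class of functions $G=\int\chi_\xi\hat G(\xi)\,d\xi$ such that $|G|\le g_{r^2}$ and $\hat G$ is supported in $1/2\le r|\xi|\le2$. By Plancherel's identity, $\int|\hat G|\lesssim1$ on this class.

A Fourier multiplier $M(r\xi)$, with $M$ smooth on $1/3\le|\xi|\le3$, acts on $\mathcal A_r$ as convolution with a rescaled Schwartz function. By (2.4) it maps $\mathcal A_r$ into $C\mathcal A_r$, where $C$ is controlled by finitely many derivatives of $M$. This applies in particular to $r\partial$ and $r\bar\partial$.

Fix a real radial Schwartz function $p$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $F(w)=\psi(|w|^2)$, and let $F^r$ be the convolution of $F$ with $r^{-2}p(\cdot/r)$. Uniformly in $r>0$,

$$\begin{gathered}|F-F^r|(w)\lesssim g_{r^2}(w)+\log^+(r/|w|),\qquad F^r-F^{2r}\in C\mathcal A_r,\\ |\nabla^kF^r(w)|\lesssim(r+|w|)^{-k},\quad k=1,2.\end{gathered}\tag{2.5}$$

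To see this, note that (A3) gives $|\nabla^kF(w)|\lesssim|w|^{-k}$ for $k=1,2$. These bounds are unchanged by dilation and by adding constants, so we may take $r=1$ and $|F(w)|\lesssim|\log|w||$. The case $|w|\le2$ is then immediate. For $|w|>2$ and any Schwartz kernel $K$, Taylor's formula gives

$$F*K(w)=F(w)\int K-\nabla F(w)\cdot\int zK(z)\,dz+O(|w|^{-2}),$$

and we apply this to $p$ and its derivatives. If $\psi$ is bounded near zero and $r\le1$, the term $\log^+$ in (2.5) can be omitted.

Put $\Phi^r(w)=c_0|w|^2+F^r(w)$. Telescoping over the scales $r,2r,4r,\dots$ in (2.5) gives

$$\Phi^r(w)=\Phi^r(0)+c_0|w|^2+\int(\chi_\xi(w)-1)\,\mu_r(d\xi),\qquad\int|\xi|\,|\mu_r|(d\xi)\lesssim\frac1r,\tag{2.6}$$

with $\mu_r$ supported in $|\xi|\le2/r$. Let $r_j=2^{-k}$ for $8^k\le j<8^{k+1}$, and define

$$\begin{aligned}D(G,b;v)&=\sum_{j=1}^mb_j\{G(W_j(v))-P_vG(0)\},\\ S_{n,\zeta}&=\sum_{j=1}^mb_j\{\Phi^{r_j}(W_j)-P_{T_n}\Phi^{r_j}(0)\}.\end{aligned}\tag{2.7}$$

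The first lemma is a nonlinear Bartlett approximation.

**Lemma 2.1.** *Under the conditions of Theorem 2.1 with $B_n=1$,*

$$S_{n,X}(\phi)-h(V_n)\sum_jb_j-S_{n,\zeta}\to_p0 .$$

Its proof needs two propositions, which hold on events where the durations $\tau_t$ behave regularly. Let $\Lambda=1+E\tau_1^2$. Let $\Omega_n$ be the event that, for all integers $\ell\in[n/m,n]$ and $|k|\le2m$,

$$\Big|\sum_{n-\ell<t\le n}(\tau_t-1)e_k(t)\Big|<\varepsilon_n\ell,\qquad\sum_{n-\ell<t\le n}\tau_t^2<\Lambda\ell.\tag{2.8}$$

We can choose $\varepsilon_n\to0$ so that $P(\Omega_n^c)\le\varepsilon_n^2$. Indeed, replace $\tau_t-1$ by its moving average $x_t$ of fixed length $L$. This changes the first sum by at most $L|u_k|\sum(\tau_t+1)$ plus $2L$ boundary terms. Since $n/m\to\infty$, the ergodic theorem, run backwards from time $n$, bounds the first sum divided by $\ell$ by $E|x_0|+o_p(1)$, uniformly in $\ell$ and $k$. Moreover $E|x_0|\to0$ as $L\to\infty$. The ergodic theorem also handles the second sum.

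Define the adapted events

$$\mathcal E_t=\{P(\Omega_n^c\mid\mathcal F_{T_s})\le\varepsilon_n\text{ for }s=0,\dots,t\}.$$

Doob's inequality gives $P(\mathcal E_n^c)\le\varepsilon_n$. Also, up to null sets,

$$\text{an }\mathcal F_{T_t}\text{-measurable subset of }\Omega_n^c\text{ is disjoint from }\mathcal E_t.\tag{2.9}$$

The first proposition bounds the probability that several Fourier transforms are small at once.

**Proposition 2.1.** *Fix $\eta>0$. Let $1/m\le\Delta\le1$, let $0\le\ell\le n\Delta$ be an integer, and let $j_1,\dots,j_q\in\{1,\dots,m\}$ with $q\le3$. Put*

$$\Delta_l=\Delta+\frac1{j_l}+\sum_{l'<l}\frac1{1+|j_l-j_{l'}|}.$$

*Then*

$$E\Big[1_{\mathcal E_{n-\ell}}\prod_{l=1}^qg_\Delta\big(W_{j_l}(T_{n-\ell})\big)\Big]\le C_\eta\,\Delta^{-\eta}\prod_{l=1}^q\Delta_l .$$

*Proof.* Fix $\gamma\in(0,1)$ and let $U(a,w)=E|w+\sqrt aZ|^{-2\gamma}$. By scaling,

$$U(a,w)\asymp(a+|w|^2)^{-\gamma},\qquad|\nabla^kU(a,w)|\lesssim a^{-k/2}U(a,w),\quad k\le3.$$

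Hence also $U(a,w+z)\lesssim(1+|z|^2/a)U(a,w)$.

Fix $\kappa\in(0,1/4)$. Put $\ell_0=n$ and $\ell_{i+1}=\lfloor(1-\kappa)\ell_i\rfloor$, and stop at the first index $i_0$ with $\ell_{i_0}\le4n\Delta$. Then $\ell_{i_0}\ge n\Delta$ and $i_0\le1+\kappa^{-1}\log(1/\Delta)$. Write

$$\delta_i=\ell_i/n,\qquad\delta_i'=\delta_i-\delta_{i+1}\in[\kappa\delta_i,2\kappa\delta_i],\qquad v_i=T_{n-\ell_i},$$

$$\Psi_i(w)=\prod_{l=1}^qU(\Delta_l+\delta_i,w_l),\qquad\mathbf W=(W_{j_l})_{l\le q}.$$

If $\mathbf Z$ consists of independent copies of $Z$, then $\Psi_i(w)=E\Psi_{i+1}(w+\sqrt{\delta_i'}\,\mathbf Z)$.

Let $z$ be the increment of $\mathbf W$ from $v_i$ to $v_i'=\min(v_{i+1},v_i+2\delta_i')$. We have $v_i'=v_{i+1}$ on $\Omega_n$, and hence on $\mathcal E_{n-\ell_{i+1}}$ by (2.9). Given $\mathcal F_{v_i}$, the vector $z$ is centred and its $k$th absolute moment is $O((\delta_i')^{k/2})$.

The conditional means of $z_lz_{l'}$ and $z_l\bar z_{l'}$ are those of $\int_{v_i}^{v_i'}e_k(N)\,dv$ with $k=j_l\pm j_{l'}$. On $\mathcal E_{n-\ell_i}$, by (2.8), they equal

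$$\frac1n\sum_{n-\ell_i<t\le n-\ell_{i+1}}e_k(t)+O(\varepsilon_n\delta_i).$$

The first term is $\delta_i'$ for $k=0$, and has modulus at most $\min(\delta_i',1/|k|)$ otherwise. So, for $l\ge l'$, these second moments differ from those of $\sqrt{\delta_i'}\,\mathbf Z$ by $O(\varepsilon_n\delta_i+\min(\delta_i,\Delta_l))$. The corresponding second derivatives of $\Psi_{i+1}$ are $O\big(\{(\Delta_l+\delta_i)\delta_i\}^{-1/2}\Psi_i\big)$.

Now apply Taylor's formula, with third order remainder, to both $z$ and $\sqrt{\delta_i'}\,\mathbf Z$. On $\mathcal E_{n-\ell_i}$ we obtain

$$E[\Psi_{i+1}(\mathbf W(v_i)+z)\mid\mathcal F_{v_i}]\le(1+x_i)\Psi_i(\mathbf W(v_i)),$$

$$x_i=C\Big(\kappa^{3/2}+\varepsilon_n+\sum_l\min\{(\delta_i/\Delta_l)^{1/2},\Delta_l/\delta_i\}\Big),$$

where $C$ depends on $\gamma$ but not on $\kappa$. Since the $\delta_i$ decrease geometrically,

$$\sum_{i<i_0}x_i\le C(\kappa^{1/2}+\varepsilon_n/\kappa)\log(1/\Delta)+C_\kappa .$$

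Take $\kappa$ small and use $\Psi_0(0)\lesssim1$. Iteration then gives

$$E\big[1_{\mathcal E_{n-\ell_{i_0}}}\Psi_{i_0}(\mathbf W(v_{i_0}))\big]\lesssim\Delta^{-\eta/2}.$$

On $\mathcal E_{n-\ell}$ the remaining time $T_{n-\ell}-v_{i_0}$ is at most $8\Delta$, by (2.9). By (2.4) and the BDG inequality, this last stretch costs only a constant factor. Finally,

$$g_\Delta(w)\le g_{\Delta_l}(w)^\gamma\lesssim\Delta_l\,\Delta^{\gamma-1}U(\Delta_l+\delta_{i_0},w).$$

Choosing $\gamma$ with $3(1-\gamma)\le\eta/2$ completes the proof. ∎

The second proposition is the main estimate. Part (ii) shows that the fine scales of a logarithmic singularity make a summable contribution.

**Proposition 2.2.** *There is a stopping time $\omega_0\le\min(T_n,2)$, with $\omega_0\ge T_t$ on $\mathcal E_t$ for every $t\le n$, such that the following hold for all $b\in\mathbb C^m$ with $\|b\|\le1$.*

*(i) For all $\xi\in\mathbb C$,*
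$$\Big\|\sup_{v\le\omega_0}|D(\chi_\xi,b;v)|\Big\|_4\lesssim|\xi|(1+|\xi|)^4 .$$

*(ii) If $m^{-1/2}\le r\le1$, $G\in\mathcal A_r$, and $b_j=0$ for $j<r^{-2}$, then*
$$\|1_{\mathcal E_n}D(G,b;T_n)\|_4\lesssim r^{1/4}.$$

*Proof.* We run one argument twice, first for (i) and then, using (i), for (ii). Its parameters are a scale $r$, a class $\mathcal C$, an integer $\ell$ and a rate $c$.

- In case (i), let $\xi\ne0$ and take $r=1/|\xi|$, $\mathcal C=\{z\chi_\xi:|z|\le1\}$, $\ell=n$ and $c=0$.
- In case (ii), take $\mathcal C=\mathcal A_r$, $\ell=\lceil800\,nr^2\log(1/r)\rceil$ and $c=1/(100r^2)$. Part (i) covers $r$ bounded away from zero, so we may assume that $r$ is small and $n/m\le\ell\le n$.

Put $\Delta=\ell/n$, $\rho=\sqrt\Delta/r$, $\mathcal I=\{n-\ell+1,\dots,n\}$, $\alpha=T_{n-\ell}$ and $\mathcal E=\mathcal E_{n-\ell}$. Let $\lambda_t(v)$ be $n$ times the length of $(T_{t-1},T_t]\cap[0,v]$. Let $\omega$ be the first $v\ge\alpha$ at which

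$$v=T_n,\quad\text{or}\quad v-\alpha=(1+\varepsilon_n)\Delta,\quad\text{or}\quad\sum_{t\in\mathcal I}\lambda_t(v)^2=\Lambda\ell .$$

Writing $\lambda_t=\lambda_t(\omega)$, we have

$$\lambda_t\le\tau_t,\qquad\frac1n\sum_{t\in\mathcal I}\lambda_t^2\le\Lambda\Delta.\tag{2.10}$$

By (2.9), $\omega\ge T_t$ on $\mathcal E_t$. We define $\omega_0$ to be $\omega1_{\mathcal E}$ in case (i).

For $\theta\in\mathbb Z$ and $\alpha\le v\le\omega$, let

$$y_G(v,\theta)=1_{\mathcal E}\,e^{c(v-\alpha-\Delta)}\sum_jb_je_j(\theta)G(W_j(v)).$$

The exponential factor is at most $\varpi=e^{c\varepsilon_n\Delta}$. In case (ii), $\varpi\le r^{-9\varepsilon_n}$ and $e^{-c\Delta}\le r^8$. A star will denote the supremum of the modulus over $v\in[\alpha,\omega]$.

Put $\mathcal L=c+\partial\bar\partial$. Itô's formula gives $dy_G=y_{\mathcal LG}\,dv+dH_G$, where $H_G(\alpha,\theta)=0$ and

$$\begin{aligned}dH_G(v,\theta)={}&\{y_{\partial G}(v,\theta+N)+y_{\bar\partial G}(v,\theta-N)\}\,d\beta\\&+\tfrac12\{y_{\partial^2G}(v,\theta+2N)+y_{\bar\partial^2G}(v,\theta-2N)\}\,dv.\end{aligned}\tag{2.11}$$

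Variation of constants gives $y_G=J_G+Y_G$, where

$$\begin{aligned}J_G(v,\theta)&=y_{e^{(v-\alpha)\mathcal L}G}(\alpha,\theta),\\ Y_G(v,\theta)&=H_G(v,\theta)+\int_0^{v-\alpha}H_{\mathcal Le^{s\mathcal L}G}(v-s,\theta)\,ds.\end{aligned}\tag{2.12}$$

For a character this is the solution of a scalar linear equation. The general case follows by integrating against $\hat G$.

For $G\in\mathcal C$, both $r\partial G$ and $r\bar\partial G$ lie in $C\mathcal C$, and

$$\mathcal Le^{s\mathcal L}G\in Cr^{-2}e^{-s/(100r^2)}\,\mathcal C.$$

By Minkowski's inequality, any norm bound on $H_G^*$ that is uniform over $\mathcal C$ therefore also holds for $Y_G^*$, up to a constant.

For any of these processes we write

$$[y]_\theta^2=\frac1n\sum_{\pm}\sum_{t\in\mathcal I}\lambda_t\,y^*(\theta\pm t)^2 .$$

*Step 1: the initial term.* We claim that, for $G\in\mathcal C$ and all $\theta$,

$$\|[J_G]_\theta\|_4\lesssim\epsilon,\tag{2.13}$$

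where $\epsilon=1$ in case (i) and $\epsilon=r^3$ in case (ii).

In case (i), $J_G^*\le|\hat b|$, and we argue as in (2.3). In case (ii), $|\xi|^2/4\ge c$ on the support of $\hat G$. Hence $J_G^*(\theta)\lesssim r^8\{|\hat b(\theta)|+J'(\theta)\}$, where

$$J'(\theta)=1_{\mathcal E}\int\big|D\big(\chi_\xi,(b_je_j(\theta))_j;\alpha\big)\big|\,|\hat G(\xi)|\,d\xi .$$

Part (i) gives $\|J'(\theta)\|_4\lesssim r^{-5}$. The term $\hat b$ is treated as before, and the term $J'$ by the Cauchy–Schwarz inequality and (2.10). This proves (2.13).

*Step 2: a mean square bound in $\theta$.* Let

$$Q=\sup\Big\|\Big(\frac1n\sum_{\theta\in\Theta}y_G^*(\theta)^2\Big)^{1/2}\Big\|_4,$$

where the supremum is over $G\in\mathcal C$, admissible $b$, and intervals $\Theta$ of $2\ell$ integers. We claim that

$$Q\lesssim\varpi(1+\rho)^2Q_0,\tag{2.14}$$

where $Q_0=1$ in case (i), and $Q_0=\Delta^{3/4-\eta}$ in case (ii), for any fixed $\eta>0$.

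Majorise $1_\Theta$ by a multiple of a triangular function of width $O(\ell)$. The usual bound for the Fejér kernel then gives, for all $z\in\mathbb C^m$,

$$\frac1n\sum_{\theta\in\Theta}\Big|\sum_jz_je_j(\theta)\Big|^2\lesssim\sum_{j,k}\pi_{jk}|z_jz_k|,\qquad\pi_{jk}=\frac{\Delta}{(1+\Delta|j-k|)^2}.\tag{2.15}$$

This does not depend on the position of $\Theta$. It is therefore unaffected by the random shifts in (2.11).

Put $g_j=1$ in case (i) and $g_j=g_\Delta(W_j(v))$ in case (ii). Let

$$\Gamma(v)^2=1_{\mathcal E}\sum_{j,k}\pi_{jk}|b_jb_k|g_jg_k\le1_{\mathcal E}\sum_j|b_j|^2g_j\sum_k\pi_{jk}g_k,$$

with indices restricted to $[r^{-2},m]$ in case (ii). We first show that $\|\Gamma(v)\|_4\lesssim Q_0$ at each stopping time $v=\min(\alpha+s,\omega)$, $s\ge0$.

In case (i) this follows from $\sum_k\pi_{jk}\lesssim1$. In case (ii), Proposition 2.1 applies at time $\alpha$. It extends to time $v$ by (2.4) and the BDG inequality, since $v-\alpha\le2\Delta$. All indices are at least $1/\Delta$, and for every $k_0$,

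$$\sum_k\pi_{jk}\Big(\Delta+\frac1{1+|k-k_0|}\Big)\lesssim\Delta\log(e/\Delta).$$

Consequently

$$E\Big[1_{\mathcal E}\Big(g_j\sum_k\pi_{jk}g_k\Big)^2\Big]\le\sum_{k,k'}\pi_{jk}\pi_{jk'}E[1_{\mathcal E}g_jg_kg_{k'}]\lesssim\Delta^{3-4\eta}.$$

Minkowski's inequality in $j$ gives the bound on $\Gamma$.

For finitely many continuous martingales $M_\theta$ starting at zero,

$$\Big\|\Big(\sum_\theta\sup_v|M_\theta(v)|^2\Big)^{1/2}\Big\|_4\lesssim\Big\|\Big(\sum_\theta\langle M_\theta,\bar M_\theta\rangle_\infty\Big)^{1/2}\Big\|_4,$$

with an absolute constant. This is the Hilbert space BDG inequality combined with the $\ell^2$-valued Doob inequality [12, Section 3.2].

Apply it to the Itô expansion of $y_G$ with the exponential factor removed, and bound the integrands by (2.15). The initial value contributes $O(Q_0)$, the martingale part $O(r^{-1}\Delta^{1/2}Q_0)$, and the drift $O(r^{-2}\Delta Q_0)$. This proves (2.14).

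*Step 3: a fourth moment bound on average over $\theta$.* Let

$$\mathcal X=\sup\Big(\frac1\ell\sum_{\theta\in\Theta}E\,Y_G^*(\theta)^4\Big)^{1/4},$$

with the supremum as before, but over intervals of $\ell$ integers. It is finite because the functions in $\mathcal C$ are bounded.

In (2.11), use the BDG inequality for the martingale, and the Cauchy–Schwarz inequality with (2.10) for the drift. This gives

$$\|H_G^*(\theta)\|_4\lesssim\|[y_{\partial G}]_\theta\|_4+\|[y_{\bar\partial G}]_\theta\|_4+r^{-1}\rho Q.\tag{2.16}$$

For $K>0$ put $p_t=n^{-1}\lambda_t1\{\lambda_t>K\}$. By (2.10), $\sum_tp_t\le\Lambda\Delta/K$. For $G\in\mathcal C$,

$$[y_G]_\theta^2\le\frac Kn\sum_{\pm,t}y_G^*(\theta\pm t)^2+2[J_G]_\theta^2+2\sum_{\pm,t}p_tY_G^*(\theta\pm t)^2 .$$

The $p_t$ may depend on $Y_G$ in an arbitrary way, but averaging over $\theta$ removes this dependence. Indeed, pathwise,

$$\sum_{\theta\in\Theta}\Big(\sum_tp_tY_G^*(\theta\pm t)^2\Big)^2\le\Big(\sum_tp_t\Big)^2\sum_{\theta\in\Theta\pm\mathcal I}Y_G^*(\theta)^4,$$

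and $\Theta\pm\mathcal I$ is covered by two intervals of length $\ell$. Together with (2.12), (2.13) and (2.16), this yields

$$\mathcal X\le Cr^{-1}\big(\sqrt K\,Q+\epsilon+\rho Q\big)+C\rho K^{-1/2}\mathcal X .$$

Taking $K=4C^2\rho^2$, we conclude that $\mathcal X\lesssim r^{-1}(\rho Q+\epsilon)$.

*Step 4: the bound at $\theta=0$.* The Cauchy–Schwarz inequality and (2.10) give $\|[Y_G]_0\|_4\lesssim\sqrt\Delta\,\mathcal X$. Using (2.13), (2.14) and (2.16) again, we get

$$\|Y_G^*(0)\|_4\lesssim\rho\mathcal X+r^{-1}(\epsilon+\rho Q)\lesssim r^{-1}(1+\rho)^4(\varpi Q_0+\epsilon).\tag{2.17}$$

In case (i), $Y_{\chi_\xi}(v,0)=1_{\mathcal E}D(\chi_\xi,b;v)$ and $\rho=|\xi|$. So (2.17) is the assertion.

In case (ii), on $\mathcal E_n$ we have $\omega=T_n$ and $|T_n-\alpha-\Delta|\le\varepsilon_n\Delta$. There

$$D(G,b;T_n)=e^{-c(T_n-\alpha-\Delta)}Y_G(T_n,0)+\int e^{-|\xi|^2(T_n-\alpha)/4}D(\chi_\xi,b;\alpha)\hat G(\xi)\,d\xi .$$

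The integral is at most $r^8J'(0)$ in modulus, and the factor in front of $Y_G$ is at most $\varpi$. Since $\rho^2\lesssim\log(1/r)$, (2.17) gives

$$\|1_{\mathcal E_n}D(G,b;T_n)\|_4\lesssim r^{1/2-2\eta-18\varepsilon_n}\log^3(1/r).$$

Taking $\eta$ small proves (ii). ∎

**Proof of Lemma 2.1.** *Step 1: the remainder in the Fourier transform.* Let

$$U_j=n^{-1/2}A(u_j)^{-1}\sum_{t=1}^nX_te_j(t),\qquad R_j=U_j-W_j,$$

so that $|U_j|^2=I_{X,j}/f_{X,j}$. In terms of the spectral representation $\zeta_t=\int_{-\pi}^\pi e^{-it\lambda}\,d\mathcal Z(\lambda)$,

$$R_j=\frac1{\sqrt n}\int(e^{-in\lambda}-1)\,q_{u_j}(\lambda)\,d\mathcal Z(\lambda),\qquad q_u(\lambda)=\frac{A(\lambda)/A(u)-1}{1-e^{i(\lambda-u)}}.$$

Let $u$ be small and $u\le x\le9u/8$. For $u/2\le\lambda\le2u$, (A2) gives

$$|q_x(\lambda)|\lesssim\frac1u,\qquad|\partial_xq_x(\lambda)|\lesssim\frac1{u|\lambda-x|}.$$

For all other $\lambda$,

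$$|q_x(\lambda)|+u|\partial_xq_x(\lambda)|\lesssim\frac{1+u^d|A(\lambda)|}{u+|\lambda|}.$$

The square of the right side has integral $O(1/u)$, because $|d|<1/2$. Hence $\int|q_u|^2\lesssim1/u$ and $\int|q_x-q_u|^2\lesssim(x-u)/u^2$.

By Burkholder's inequality, the $L^4$ norm of a linear combination of the $\zeta_t$ is at most a constant times its $L^2$ norm. Therefore

$$\|R_j\|_4\lesssim j^{-1/2},\qquad\|R_k-R_j\|_2\lesssim(k-j)^{1/2}/j,\qquad j\le k\le m.\tag{2.18}$$

For $k>9j/8$ the second bound follows from the first.

When the floor is in force, move $U_j$ radially so that $|U_j|^2=\max(I_{X,j},n^{-4})/f_{X,j}$. Since $n^{-1}\lesssim f_{X,j}\lesssim n$, this changes $U_j$ by $O(n^{-3/2})$. So (2.18) remains true, and now $\log^+(1/|U_j|)\lesssim\log n$.

*Step 2: linearisation.* With $r=r_j$, put

$$\Xi_j=\phi(|U_j|^2)-\Phi^r(W_j)-2\operatorname{Re}\{\partial\Phi^r(W_j)R_j\}.$$

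Treat the cases $|R_j|\le r$ and $|R_j|>r$ separately. From (2.4) and (2.5) we obtain

$$|\Xi_j|\lesssim L_n\{g_{r^2}(W_j)+|R_j|^4/r^4\}+|R_j|^2 .$$

As $r\asymp j^{-1/3}$, Proposition 2.1 with $\ell=0$ and (2.18) give $E[1_{\mathcal E_n}|\Xi_j|]\lesssim L_nj^{-3/5}$. By (2.5), uniformly in $v\in[1/2,2]$,

$$|P_v\Phi^r(0)-h(v)|\lesssim r^2\log(e/r)\lesssim j^{-3/5}.$$

Splitting the sum at $j=(b_n^*)^{-2}$ shows that $\sum_j|b_j|j^{-3/5}\lesssim(b_n^*)^{1/5}$. Both errors are thus negligible by (2.1). Moreover,

$$\{h(T_n)-h(V_n)\}\sum_jb_j=O_p\big(\sqrt{m/n}\big)=o_p(1).$$

*Step 3: the linear term.* It remains to show that $\sum_jb_j\,\partial\Phi^{r_j}(W_j)R_j\to_p0$. Consider a range $j_0\le j<8j_0$, where $j_0=8^k\le m$ and $r=j_0^{-1/3}$. Let $b^{(k)}$ be the restriction of $b$ to this range.

Radial symmetry gives $P_v\partial\Phi^r(0)=0$. Write $\Phi^r$ as $\Phi^1$ plus the dyadic pieces in (2.5). Then (2.3), (2.6) and Proposition 2.2 give, for deterministic $z$ supported in the range,

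$$\Big\|1_{\mathcal E_n}\sum_jz_j\,\partial\Phi^r(W_j)\Big\|_2\lesssim j_0^{1/3}\|z\|.\tag{2.19}$$

Also $\|1_{\mathcal E_n}\partial\Phi^r(W_j)\|_2\lesssim j_0^\eta$ for any fixed $\eta>0$, by (2.5) and Proposition 2.1.

Cut the range into $O(j_0^{1/6})$ intervals of length at most $\lceil j_0^{5/6}\rceil$. On each interval replace $R_j$ by its value at the left endpoint. By (2.18), the $L^1$ error on $\mathcal E_n$ is

$$\lesssim\|b^{(k)}\|\,j_0^{1/2}\,j_0^{\eta}\,j_0^{5/12-1}=\|b^{(k)}\|\,j_0^{\eta-1/12}.$$

By (2.18), (2.19) and the Cauchy–Schwarz inequality, the resulting sum has $L^1$ norm on $\mathcal E_n$

$$\lesssim j_0^{-1/2}\,j_0^{1/3}\,j_0^{1/12}\,\|b^{(k)}\|=\|b^{(k)}\|\,j_0^{-1/12}.$$

The total is $O(\sum_k8^{-k/20}\|b^{(k)}\|)$. This tends to zero, because $\|b^{(k)}\|\le1$ and $\|b^{(k)}\|\to0$ for each $k$. ∎

We turn to the limit of the approximating sum.

**Lemma 2.2.** *Assume (A1), (A3), $m=o(n)$, $B_n=1$ and $b_n^*\to0$. Then $S_{n,\zeta}\to_DN(0,\sigma_\phi^2)$.*

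*Proof. Step 1: reduction to a fixed scale.* Fix $r=2^{-k_0}$. Apart from finitely many terms, each of which is $o_p(1)$,

$$S_{n,\zeta}-D(\Phi^r,b;T_n)=\sum_{k>k_0,\ 8^k\le m}D\big(F^{2^{-k}}-F^{2^{1-k}},\,(b_j1\{j\ge8^k\})_j;\,T_n\big).$$

By Proposition 2.2(ii), the right side has $L^4$ norm $O(r^{1/4})$ on $\mathcal E_n$. By (2.5), $\operatorname{Var}\Phi^r(Z)\to\sigma_\phi^2$ as $r\to0$. It therefore suffices to prove, for fixed $\Phi=\Phi^r$, that

$$D(\Phi,b;T_n)\to_DN(0,\operatorname{Var}\Phi(Z)).\tag{2.20}$$

*Step 2: a Gaussian continuation.* Let $\beta'$ be an independent Brownian motion, and let $E'$ denote expectation over it. Put

$$Z_j(s)=\int_s^1e_j(\lceil nz\rceil)\,d\beta'(z),\qquad0\le s\le1.$$

The $Z_j(0)$, $j\le m$, are independent copies of $Z$. For every $s$ we have $E'|Z_j(s)|^2=1-s$ and $|E'Z_j(s)^2|\lesssim1/j$. By Bessel's inequality, the covariance operator of $(Z_j(s))_{j\le m}$ has norm at most one.

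Fix $x\in\mathbb R$. For $w\in\mathbb C^m$ define

$$\Psi(s,w,v)=E'\exp\Big(ix\sum_jb_j\{\Phi(w_j+Z_j(s))-P_{v+1-s}\Phi(0)\}\Big).$$

With $W=(W_j)_{j\le m}$, we have $\Psi(1,W(T_n),T_n)=\exp(ixD(\Phi,b;T_n))$. The classical Lindeberg–Feller theorem gives

$$\Psi(0,0,0)\to\exp(-x^2\operatorname{Var}\Phi(Z)/2).$$

Let $\nabla_t$ be the real derivative in $w$ in the direction $(e_j(t))_{j\le m}$, and put $\mathcal G_t=\partial_v+\frac12\nabla_t^2$. The backward equation is $\partial_s\Psi=-\mathcal G_{\lceil ns\rceil}\Psi$. Direct differentiation gives

$$\mathcal G_t\Psi=E'\Big[e^{ix(\cdots)}\big\{ix(\Sigma_0+\operatorname{Re}\Sigma_2(t))-2x^2(\operatorname{Re}\Sigma_1(t))^2\big\}\Big],\tag{2.21}$$

where the exponent is the one in the definition of $\Psi$. Each $\Sigma$ has the form

$$\Sigma=\sum_jz_j\{G(w_j+Z_j(s))-P_{v+1-s}G(0)\}.$$

For $\Sigma_0$ we take $G=\partial\bar\partial\Phi$ and $z_j=b_j$. For $\Sigma_k(t)$, $k=1,2$, we take $G=\partial^k\Phi$ and $z_j=b_je_j(kt)$. In the latter two cases the centring term vanishes by radial symmetry.

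We claim that, for these $G$, any deterministic $z$, and $w=W(v)$,

$$\Big\|\sup_{s\le1,\ v\le\omega_0}(E'|\Sigma|^2)^{1/2}\Big\|_4\lesssim\|z\|.\tag{2.22}$$

By (2.6), $G$ is an affine function plus $\int\chi_\xi\,\mu(d\xi)$, with $\mu$ finite and compactly supported. In particular $G$ is Lipschitz. The Gaussian Poincaré inequality therefore bounds the variance of $\Sigma$ under $E'$ by $C\|z\|^2$.

Next, on the support of $\mu$,

$$E'\chi_\xi(Z_j(s))=e^{-(1-s)|\xi|^2/4}+O(1/j).$$

Hence $E'\Sigma=D(P_{1-s}G,z;v)+O(\|z\|)$. Now (2.3) and Proposition 2.2(i) prove (2.22).

*Step 3: replacement.* Split $\{1,\dots,n\}$ into blocks $(t_0,t_1]$ of fixed length $L$, the last one possibly shorter. For one block let

$$M=\sup|\mathcal G_{t_1}\Psi|,\qquad M'=\max_{t_0<t\le t_1}\sup|(\mathcal G_t-\mathcal G_{t_1})\Psi|,$$

where the suprema are over the points $(s,W(v),v)$ with $s\le1$ and $v\le\omega_0$. Within a block, $|e_j(kt)-e_j(kt_1)|\le2Lu_m$ for $k=1,2$. So (2.21) and (2.22) give

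$$\|M\|_2\lesssim1,\qquad\|M'\|_2\lesssim L^2m/n.$$

Put $\delta=(t_1-t_0)/n$ and $\delta'=T_{t_1}-T_{t_0}$. For $v\in[T_{t_0},T_{t_1}]$, follow $\Psi(s(v),W(v),v)$ with

$$s(v)=t_0/n+\min(v-T_{t_0},\delta).$$

If $\delta'<\delta$, then at time $T_{t_1}$ let $s$ run on to $t_1/n$ with $w$ and $v$ held fixed. By Itô's formula, the change of $\Psi$ over the block is a local martingale increment plus

$$\int\mathcal G_N\Psi\,dv-\int\mathcal G_{\lceil ns\rceil}\Psi\,ds.$$

While both clocks run, the two integrands are evaluated at the same point. Up to time $\omega_0$, the total variation of this term is therefore at most

$$|\delta'-\delta|\,M+(\delta'+\delta)M'.$$

Sum over the blocks and stop at $\omega_0$. Since $|\Psi|\le1$ and the total variation is integrable, the local martingale is a martingale. By the Cauchy–Schwarz inequality,

$$\big|Ee^{ixD(\Phi,b;T_n)}-\Psi(0,0,0)\big|\lesssim\Big\|\frac1L\sum_{t=1}^L(\tau_t-1)\Big\|_2+\frac{L^2m}n+P(\mathcal E_n^c).$$

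Let $n\to\infty$ and then $L\to\infty$. The mean ergodic theorem gives (2.20). ∎

## 3. Estimation of the memory parameter

Let $\nu_j=\log j-m^{-1}\sum_{k\le m}\log k$. The log-periodogram and local Whittle estimators are

$$\hat d_{LP}=-\frac{\sum_{j\le m}\nu_j\log\max(I_{X,j},n^{-4})}{2\sum_{j\le m}\nu_j^2},\qquad\hat d_W=\operatorname*{argmin}_{x\in\mathbb R}\sum_{j\le m}e^{2x\nu_j}I_{X,j}.$$

The second criterion is a monotone transform of the one in [15].

**Theorem 3.1.** *Assume (A1) and (A2). Suppose that $f_X(u)=c_fu^{-2d}(1+O(u^\varrho))$ as $u\downarrow0$, for some $c_f,\varrho>0$. Let $m\to\infty$ with $m^{1+2\varrho}/n^{2\varrho}\to0$. Then*

$$\sqrt m\,(\hat d_W-d)\to_DN(0,1/4).$$

*If also $m\ge\log^{11}n$, then*

$$\sqrt m\,(\hat d_{LP}-d)\to_DN(0,\pi^2/24).$$

*Proof.* We have $\sum\nu_j=0$, $\sum\nu_j^2\sim m$, $\max|\nu_j|\lesssim\log m$ and $\sqrt m\,u_m^\varrho\to0$. With the weights $b_{n,j}=\nu_j$,

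$$\hat d_{LP}-d=-\frac{S_{n,X}(\log)}{2\sum\nu_j^2}+O(u_m^\varrho).$$

Condition (2.1) holds when $m\ge\log^{11}n$, and $\operatorname{Var}\log|Z|^2=\pi^2/6$. This gives the second assertion.

For the first, put $w_j=u_j^{2d}f_{X,j}/c_f=1+O(u_m^\varrho)$ and $Y_j=I_{X,j}/f_{X,j}$. Then $\sqrt m(\hat d_W-d)$ minimises the convex function

$$\sum_j\big(e^{2x\nu_j/\sqrt m}-1\big)w_jY_j=\frac{2x}{\sqrt m}\sum_j\nu_jw_jY_j+\frac{2x^2(1+o(1))}m\sum_j\nu_j^2w_jY_j .$$

Apply Theorem 2.1 with $\phi(x)=x$ to the weights $\nu_jw_j$ and $\nu_j^2w_j$. The function converges in finite-dimensional distributions to $2x\mathcal N+2x^2$, with $\mathcal N$ standard normal. By the usual convexity argument [13], its minimiser converges in law to $-\mathcal N/2$. ∎

**Remark 3.1** (the floor). Any larger fixed exponent may replace $4$ in the floor, with the same proof.

Suppose now that the conditional density of $\zeta_0$ given its past exists and is bounded by an almost surely finite random variable. After a shift of indices we may assume $a_0\ne0$. Then $\sum_tX_te_j(t)$ equals $a_0\zeta_n$ plus a function of earlier innovations. A union bound gives

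$$P\Big(\min_{j\le m}I_{X,j}<n^{-4}\,\Big|\,\zeta_s,\ s<n\Big)=O_p(mn^{-3/2}).$$

So Theorems 2.1 and 3.1 hold in this case with no floor. We do not claim that the floor can be removed for discrete innovations.

**Remark 3.2** (the centring). The term $h(V_n)$ in (2.2) may be replaced by $h(1)$ whenever

$$B_n^{-1}(V_n-1)\sum_jb_{n,j}\to_p0.$$

This holds for all weights if $V_n-1=O_p(n^{-1/2})$, but it can fail under long memory in volatility. Theorem 2.1 shows that, to first order, the volatility affects the sums (1.1) only through the single number $V_n$.

**Remark 3.3** (sharpness). In both examples below, $X_t=\zeta_t$ and $\phi(x)=x$.

(a) *Moments of all orders below four are not enough.* Let $\eta_t>0$ be i.i.d. with mean $1/2$, finite moments of all orders below two, and $E\eta_0^2=\infty$. Put $\zeta_t=(\eta_t+\eta_{t-1})^{1/2}\epsilon_t$, where the $\epsilon_t$ are i.i.d. standard normal and independent of $\{\eta_t\}$.

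For $b_{n,j}=1$, the left side of (2.2) is $\sum_{s<t}c_{t-s}\zeta_s\zeta_t$ with $c_1^2\sim4m/n^2$. Given $\{\eta_t\}$, it is a Gaussian chaos of order two with variance at least $c_1^2\sum_{t=1}^{n-1}\eta_t^2$. Since $n^{-1}\sum_{t=1}^{n-1}\eta_t^2\to\infty$ almost surely, this variance diverges in probability if $m/n\to0$ slowly enough. By the Paley–Zygmund inequality, the statistic is not tight.

(b) *The condition $m=o(n)$ cannot be dropped.* Take $m=\lfloor n/2\rfloor-1$ and $b_{n,j}=\cos u_j$. The left side of (2.2) is then $n^{-1/2}\sum_{t=2}^n\zeta_t\zeta_{t-1}+o_p(1)$. Its limiting variance is $E\zeta_0^2\zeta_1^2$, which depends on the volatility.

**Example 3.1.** Let $X_t$ be a stationary and invertible ARFIMA$(p,d,q)$ process with $|d|<1/2$. Its transfer function is $(1-e^{iu})^{-d}$ times a smooth nonvanishing function. So (A2) holds, and we may take $\varrho=2$.

Let the innovations be $\zeta_t=\sigma_t\epsilon_t$, where the pair $(\sigma_t,\epsilon_t)$ is stationary and ergodic. Assume that $\epsilon_t$ is centred and independent of $\{\sigma_s,\epsilon_{s-1}:s\le t\}$, and that $E\zeta_0^2=1$ and $E\zeta_0^4<\infty$. This covers the stationary GARCH, EGARCH, ARCH($\infty$) and stochastic volatility models with four moments, including those with leverage or with long memory in volatility.

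Both conclusions of Theorem 3.1 hold for $\log^{11}n\le m=o(n^{4/5})$. If $\epsilon_0$ has a bounded density and $\sigma_0\ne0$ almost surely, the argument of Remark 3.1 applies after conditioning also on $\sigma_n$. The unmodified Geweke–Porter-Hudak estimator then has the limit $N(0,\pi^2/24)$.
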